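# Exact lower bounds for deterministic dual methods in strongly convex minimization under affine constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods that access a strongly convex problem with constraints $Ax=b$ only through the minimizers of its Lagrangian. For Euclidean problems of large dimension we find the best possible guarantees exactly. On the dual side, we determine the oracle complexity of minimizing a convex function that is both $L$-smooth and $M$-Lipschitz. On the primal side, we determine the minimax value of the residual plus any nonnegative multiple of the duality gap. Without a bound $M$, the smallest residual that can be guaranteed after $N$ calls is $(\pi+o(1))LR/N^2$, where $R$ bounds the norm of a dual solution. It is attained by a fast gradient scheme with one additional sequence, whose weights are the chords of a brachistochrone.

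**Keywords:** primal-dual methods, lower complexity bounds, exact minimax risk, fast gradient method, affine constraints, brachistochrone.

## 1. Introduction

In this paper we determine how far the estimates of Anikin, Gasnikov, Dvurechensky, Tyurin and Chernov [1] can be improved. They apply the fast gradient method to the dual of a strongly convex problem and average the minimizers of the Lagrangian. After $N$ steps, the duality gap plus $3R$ times the residual is at most $18LR^2/(N+1)^2$. Hence gap $\varepsilon$ and residual $\tilde\varepsilon$ are reached within $\max\{\sqrt{18LR^2/\varepsilon},\sqrt{18LR/\tilde\varepsilon}\}$ steps (see also [2]). Remark 1 of [1] adds that, if the gradient is also bounded by $M$, dimensional analysis forces the number of steps needed to minimize a function to have the form $G(M^2R^2/\varepsilon^2,LR^2/\varepsilon)$. The function $G$ is left undetermined there.

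Our work continues a line of exact complexity results that began with linear equations [3]. Drori and Teboulle [4] treated Lipschitz functions. For smooth functions, the optimized gradient method (OGM) of Kim and Fessler [5] matches the lower bound of Drori [6]. Other classes and criteria are treated in [7, 8]. For functions that are both smooth and Lipschitz, interpolation conditions are known [9], but to our knowledge the exact complexity is not. As for primal recovery, Grimmer and Wang [10] show that performance-estimation proofs for the objective also yield primal-dual gap bounds. Ouyang and Xu [11] prove order-of-magnitude lower bounds for affinely constrained problems, with a different oracle.

We use the resisting oracle of [12], Drori's hard function [6] in conjugate form, and the idea of Drori and Taylor [13] of reading a method off the multipliers of a worst-case problem. Our basic inequality extends the potential of Park, Park and Ryu [14]. The new elements are the treatment of the bound $M$, a sequence that feeds the primal residual back into the method, and a hard instance for primal recovery.

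In Section 2 we compute $G$ exactly for deterministic methods in large dimension, and give a closed form with an additive logarithmic error. In Section 3 we find the exact limit of primal recovery for deterministic methods that see the problem only through minimizers of the Lagrangian. The lower bounds there are Euclidean. Without a bound $M$, the best asymptotic replacement for the constant $18$ in the inequality of [1] is $7.19\ldots$. In the iteration count, the term with $\varepsilon$ can be dropped. The best asymptotic constant in the remaining term is $\pi$ when $\varepsilon\ge16R\tilde\varepsilon$. For smaller $\varepsilon$ we prove only that it lies between $\pi$ and $4$.

## 2. The exact complexity of minimizing a smooth function with bounded gradient

Throughout, $\|\cdot\|$ is the Euclidean norm. Consider the problem
$$F(y)\to\min_{y\in\mathbb R^m}.\tag{1}$$
Here $F$ is convex, $\nabla F$ is $L$-Lipschitz, $\|\nabla F\|\le M$ everywhere, and some minimizer satisfies $\|y_*\|\le R$. The value $M=\infty$ is allowed. Write $F_*=F(y_*)$.

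A *method* is a deterministic rule that knows $L,M,R$, requests $F$ and $\nabla F$ at $N$ adaptively chosen points, and outputs a point $\hat y$. Put
$$P=M^2R^2/\varepsilon^2,\qquad \Lambda=LR^2/\varepsilon .$$
Let $G(P,\Lambda)$ be the least $N$ for which $F(\hat y)-F_*\le\varepsilon$ can be guaranteed in every dimension.

All our upper bounds come from one scheme. Take weights $\alpha_k,\beta_k,\mu_k\ge0$ such that $C_k=\sum_{i\le k}(\alpha_i+\mu_i)>0$ for $k\ge1$. Start from $C_0=0$ and $\bar y^0=z^0=s^0=0$.

$$\boxed{\begin{aligned}
&1.\ \ y^k=\big(C_{k-1}\bar y^{k-1}+\alpha_kz^{k-1}+\beta_ks^{k-1}\big)/C_k,\qquad e^k=\nabla F(y^k);\\
&2.\ \ \bar y^k=y^k-e^k/L;\\
&3.\ \ z^k=z^{k-1}-\alpha_ke^k/L,\qquad s^k=s^{k-1}-\beta_ke^k/L.
\end{aligned}}\tag{2}$$

For $\beta=\mu=0$ this has the linear coupling form [15] used in [1]. In the derivations we rescale so that $L=1$. Define
$$\ell_k(y)=F(y^k)-F_*+\tfrac12\|e^k\|^2+\langle e^k,y-y^k\rangle,\qquad \Delta_k=F(y^k)-F_*-\tfrac12\|e^k\|^2 .$$
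We use the standard inequality [16, Theorem 2.1.5]
$$F(y')\ge F(y)+\langle\nabla F(y),y'-y\rangle+\tfrac12\|\nabla F(y')-\nabla F(y)\|^2 .$$
Apply it with $y=y^k$ and $y'=y_*$ or $y'=y^{k-1}$. Together with the descent property of a gradient step, this gives
$$\ell_k(y_*)\le0,\qquad \ell_k(\bar y^{k-1})\le\Delta_{k-1}\ \ (k\ge2),\qquad \Delta_k\ge F(\bar y^k)-F_*\ge0 .$$
Since $\ell_k$ is affine and $\ell_k(y^k)=\Delta_k+\|e^k\|^2$, step 1 implies
$$C_k\big(\Delta_k+\|e^k\|^2\big)\le C_{k-1}\Delta_{k-1}+\alpha_k\ell_k(y_*)+\mu_k\ell_k(0)+\langle e^k,\alpha_k(z^{k-1}-y_*)+\beta_ks^{k-1}\rangle .$$
Put $D_k=\frac12\|z^k-y_*\|^2+\frac12\|s^k\|^2$. By step 3, the last inner product equals $D_{k-1}-D_k+\frac12(\alpha_k^2+\beta_k^2)\|e^k\|^2$. Summation gives, for every $j$,
$$C_j\Delta_j+D_j\le\tfrac12\|y_*\|^2+\sum_{k=1}^j\Big(\alpha_k\ell_k(y_*)+\mu_k\ell_k(0)+d_k\|e^k\|^2\Big),\qquad d_k=\frac{\alpha_k^2+\beta_k^2}{2}-C_k.\tag{3}$$

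We turn to the hard functions. Take numbers such that
$$0<w_k\le M^2\quad(k\le N+1),\qquad h_k=h_{k+1}+w_k\quad(k\le N).\tag{4}$$
For $t\in\mathbb R^{N+1}$ consider the strictly concave problem
$$\sum_{k=1}^{N+1}\Big(\lambda_k(h_k+t_k)-\tfrac12w_k\lambda_k^2\Big)\to\max,\tag{5}$$
over $\lambda\ge0$ with either $\sum\lambda_k\le1$ or $\sum\lambda_k=1$. Both versions have the following *chain property*: if $k\le N$ and $t_j=0$ for all $j\ge k$, then the maximizer has $\lambda_j=0$ for all $j>k$. Indeed, suppose $\lambda_j>0$. Moving mass from $j$ to $k$ increases the objective at the rate
$$h_k-w_k\lambda_k-h_j+w_j\lambda_j>h_{k+1}-h_j\ge0 .$$

Let $u_1,\dots,u_{N+1}$ be orthonormal. Let $F(y)$ be the value of (5) for $t_k=\sqrt{w_k}\langle u_k,y\rangle$ and $\sum\lambda_k\le1$. Then $F$ is conjugate to a $1$-strongly convex function on $\operatorname{conv}\{0,\sqrt{w_1}u_1,\dots,\sqrt{w_{N+1}}u_{N+1}\}$. So its gradient $\sum\lambda_k\sqrt{w_k}u_k$ is $1$-Lipschitz and bounded by $M$. Moreover $F\ge0$, and $F$ vanishes at $y_*=-\sum h_ku_k/\sqrt{w_k}$.

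Given a method and $m\ge2N+2$, we choose the $u_k$ during its run. At the $k$-th query, take $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to all queries made so far, including this one. By the chain property, the answer depends only on $u_1,\dots,u_k$, so it is consistent with all later choices. Finally, take $u_{N+1}$ orthogonal to the earlier $u_k$, to all queries, and to $\hat y$. Setting $\lambda_{N+1}=1$ in (5), we see that
$$\sum_{k=1}^{N+1}\frac{h_k^2}{w_k}\le R^2\quad\Longrightarrow\quad\text{every method has worst-case error at least } h_{N+1}-\tfrac12w_{N+1}.\tag{6}$$

We now show that the best bound (6) is attained by (2). Rescale so that also $\varepsilon=1$; then $R^2=\Lambda$ and $M^2=P/\Lambda$. Put
$$J_N=\min_{0<w_k\le P/\Lambda}J(w),\qquad J(w)=\sum_{k=1}^{N+1}\frac{h_k^2}{w_k},\qquad h_k=1+\sum_{i=k}^Nw_i+\frac{w_{N+1}}2 .\tag{7}$$
The minimum exists, since $J\to\infty$ when some $w_k$ tends to $0$ or $\infty$. If $J_N<\Lambda$, we can increase all $h_k$ by the same small amount, and (6) gives an error greater than $1$.

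Suppose $J_N\ge\Lambda$, and let $w$ be a minimizer. Run (2) with
$$\alpha_k=h_k/w_k,\qquad\beta_k=\mu_k=0.\tag{8}$$
The numbers $\delta_k=-\frac12\,\partial J/\partial w_k$ equal $d_k$ for $k\le N$, and $\delta_{N+1}=d_{N+1}+\frac12C_{N+1}$. By optimality, $\delta_k\ge0$, and $\delta_k=0$ unless $w_k=M^2$. Therefore $\delta_k\|e^k\|^2\le\delta_kw_k$. Changing the order of summation gives
$$\sum_k\delta_kw_k=\tfrac12J_N-\sum_k\alpha_k(h_k-1)=C_{N+1}-\tfrac12J_N.\tag{9}$$
Thus (3) with $j=N+1$ yields
$$C_{N+1}\big(F(y^{N+1})-F_*\big)\le\tfrac12\Lambda+C_{N+1}-\tfrac12J_N\le C_{N+1}.$$
The point $y^{N+1}$ is computed with $N$ calls.

It remains to find a closed form for $M<\infty$. For $H>1/\sqrt2$ put
$$\tau_H(h)=M^{-2}\max\{1,H^2/h^2\}\quad(1\le h\le\sqrt2H),\qquad\tau_H(h)=0\quad(h>\sqrt2H).$$
Choose $H$ so that $\int_1^\infty h^2\tau_H^2\,dh=\Lambda$, and let $T=\int_1^\infty\tau_H\,dh$. With $\chi=P^2/\Lambda$, integration gives
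$$T=\frac\Lambda P\cdot\begin{cases}(1+3\chi)^{1/3}-1,&\chi\le(2\sqrt2-1)/3,\\[2pt] H^2-(2-\sqrt2)H,&\chi>(2\sqrt2-1)/3.\end{cases}\tag{10}$$
In the second case $H>1$ is the root of $H^4-\frac23(2-\sqrt2)H^3=\chi$.

Put $\rho_0=H^2/M^2$. For each $h\ge1$, the value $\tau_H(h)$ minimizes $h^2\tau^2-2\rho_0\tau$ over $\tau\in\{0\}\cup[M^{-2},\infty)$. Compare it with the step function that equals $1/w_k$ on $(h_{k+1},h_k]$ and $0$ beyond $h_1$, where $w$ solves (7) and $h_{N+2}=1$. This function has $\int\tau=N+\frac12$ and $\int h^2\tau^2\le J_N$. Hence
$$J_N\ge\Lambda+2\rho_0\big(N+\tfrac12-T\big),$$
so any $N\ge T-\frac12$ suffices.

Conversely, define $h(t)$ on $[0,T]$ by $t=\int_{h(t)}^{\sqrt2H}\tau_H$. Then $0<-h'\le M^2$ and $h(T)=1$. The function $\rho=-h^2/h'$ takes values in $[\rho_0,2\rho_0]$ and has integral $\Lambda$. Since $(1/h)'=1/\rho$, we have $h(t)\le2\rho_0/t$.

Let $T\ge1$ and $N\le T-3-2\ln T$. Set $t_k=T-N-2+k$, $h_k=h(t_k)$ and $w_k=h_k-h_{k+1}$. By Jensen's inequality,
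$$\frac{h_k^2}{w_k}=h_k+\Big(\int_{t_k}^{t_k+1}\frac{dt}\rho\Big)^{-1}\le\frac{2\rho_0}{t_k}+\int_{t_k}^{t_k+1}\rho\,dt .$$
Since $t_1\ge2+2\ln T$, the sum over $k\le N+1$ is at most $2\rho_0(1+\ln T)+\Lambda-\rho_0t_1\le\Lambda$. By (6), every method has worst-case error at least $1+\frac12w_{N+1}>1$. We have proved the following.

**Theorem 1.** *Consider problem (1), and let $J_N$ be defined by (7). If $J_N\ge\Lambda$, then scheme (2) with weights (8) guarantees $F(y^{N+1})-F_*\le\varepsilon$ after $N$ calls. If $J_N<\Lambda$ and $m\ge2N+2$, no deterministic method with $N$ calls guarantees accuracy $\varepsilon$. Hence*
$$G(P,\Lambda)=\min\{N\ge0:\ J_N\ge\Lambda\}.$$
*If $M<\infty$ and the number $T$ in (10) is at least $1$, then*
$$T-3-2\ln T<G(P,\Lambda)<T+\tfrac12 .$$

**Remark 1.** We have $T\sim P$ as $\chi\to0$ and $T\sim\sqrt\Lambda$ as $\chi\to\infty$, in agreement with [4] and [5, 6]. At $\chi=1$ these two classical bounds coincide, while $T\approx0.588\,P$. There, using both constants saves about 41% of the calls.

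**Remark 2.** The weights (8) first fall and then rise. Indeed, if $w_k<P/\Lambda$ for some $k<N$, then $\alpha_{k+1}^2\ge2C_{k+1}>2C_k=\alpha_k^2$, and so $w_{k+1}<w_k$. Hence there is $K\in\{0,\dots,N\}$ such that
$$\alpha_k=\alpha_1-(k-1)\quad(k\le K),\qquad\alpha_k=1+\sqrt{1+2C_{k-1}}\quad(K<k\le N).$$
For $M=\infty$ we have $K=0$, and the method is OGM.

**Remark 3.** The optimal method has the localization property emphasized in [1]. Let $J_N=\Lambda$. Then $C_{N+1}\le\sum\alpha_kh_k=R^2$, so (3) and (9) give $\|z^k-y_*\|\le\sqrt2R$ for $k\le N$. Gradient steps and convex combinations preserve this ball, so it contains all queries and the output. For $M=\infty$ all $\delta_k$ vanish and the radius is $R$. These are the radii in formulas (4) and (8) of [1].

## 3. Application to primal recovery under affine constraints

Consider the problem
$$g(x)\to\min_{Ax=b,\ x\in Q},\tag{11}$$
where $Q$ is closed and convex, and $g$ is continuous and $1$-strongly convex on $Q$ in the $p$-norm, $1\le p\le2$. Assume $\|Ax\|^2\le L\|x\|_p^2$ for all $x$, and $\|Ax-b\|\le M\le\infty$ on $Q$. Let
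$$F(y)=\max_{x\in Q}\{\langle y,b-Ax\rangle-g(x)\},$$
with maximizer $x(y)$, and assume that $F$ has a minimizer with $\|y_*\|\le R$. The gradient $\nabla F(y)=b-Ax(y)$ is $L$-Lipschitz [17], so $F$ is as in (1).

A *dual method* is a deterministic rule that knows $A,b,L,M,R$, and learns about $g$ and $Q$ only through $N\ge1$ calls $y\mapsto(x(y),g(x(y)))$. It outputs arbitrary points $\hat x,\hat y$. For $\theta\ge0$ its error is
$$\mathcal E_\theta=\|A\hat x-b\|+\theta\,\Gamma,\qquad\Gamma=F(\hat y)+g(\hat x),$$
with $\mathcal E_\theta=\infty$ if $\hat x\notin Q$. The inequality of [1] concerns $\theta=1/(3R)$. Since $F(\hat y)\ge F(y_*)$, we always have
$$\Gamma\ge-R\|A\hat x-b\|.\tag{12}$$

For $w\in\mathbb R^N$ now put $h_k=(w_k+\dots+w_N)/L$. Call $w$ *admissible* if $0<w_k\le M^2$ and $\sum h_k^2/w_k\le R^2$. With $S_N$ the unit simplex, define
$$V_N(\theta)=\sup_{w\text{ admissible}}\ \min_{\lambda\in S_N}\Psi(w,\lambda),\qquad\Psi=\Big(\sum_kw_k\lambda_k^2\Big)^{1/2}+\theta\sum_k\Big(\frac{w_k\lambda_k^2}{2L}-h_k\lambda_k\Big).\tag{13}$$
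Taking all $w_k$ equal and small shows that $V_N(\theta)>0$. We show that $V_N(\theta)$ is the minimax error. Dividing $A$ and $b$ by $\sqrt L$, we again assume $L=1$.

We begin with the upper bound. Run (2) for $N$ steps, choose $\lambda\in S_N$, and output
$$\hat x=\sum_k\lambda_kx(y^k),\qquad\hat y=\bar y^N.\tag{14}$$
Put $\hat e=b-A\hat x=\sum\lambda_ke^k$. Strong convexity and the bound on $A$ give
$$\sum_k\lambda_kg(x(y^k))-g(\hat x)\ge\tfrac12\sum_k\lambda_k\|x(y^k)-\hat x\|_p^2\ge\tfrac12\sum_k\lambda_k\|e^k\|^2-\tfrac12\|\hat e\|^2 .$$
Also $g(x(y^k))=\frac12\|e^k\|^2-\ell_k(0)-F_*$. Therefore
$$\Gamma\le\Delta_N-\sum_k\lambda_k\ell_k(0)+\tfrac12\|\hat e\|^2.\tag{15}$$

Take positive numbers $r,t,a_1,\dots,a_N$ and use the weights
$$\alpha_k=a_k/t,\qquad\mu_k=\theta\lambda_k/t,\qquad\beta_k=\lambda_k\sqrt{(\theta+1/r)/t}.$$
Then $tC_N\ge\theta$ and $t\|s^N\|^2=(\theta+1/r)\|\hat e\|^2$. Multiply (3) by $t$, and use (15) and $\|\hat e\|\le r/2+\|\hat e\|^2/(2r)$. This gives
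$$\mathcal E_\theta\le\frac{r+tR^2}2+\sum_k\tilde d_k\|e^k\|^2,\qquad\tilde d_k=\frac{a_k^2}{2t}+\Big(\theta+\frac1r\Big)\frac{\lambda_k^2}2-\sum_{i\le k}(a_i+\theta\lambda_i).$$
So we can guarantee any error greater than the value $U$ of the program
$$\frac{r+tR^2}2+M^2\sum_k\xi_k\to\inf,\qquad\tilde d_k\le\xi_k\quad(k\le N),$$
over $r,t,a>0$, $\lambda\in S_N$ and $\xi\ge0$. For $M=\infty$ we set $\xi=0$ and omit its term.

This program is convex and has a finite value. Its constraints hold strictly when all $a_k=t$ and $t$ is large. By Lagrange duality under Slater's condition, there is $w\ge0$ for which $U$ is the infimum of
$$\Big[\frac r2+\frac1{2r}\sum_kw_k\lambda_k^2\Big]+\theta\sum_k\Big(\frac{w_k\lambda_k^2}2-h_k\lambda_k\Big)+\Big[\frac{tR^2}2+\sum_k\Big(\frac{w_ka_k^2}{2t}-h_ka_k\Big)\Big]+\sum_k(M^2-w_k)\xi_k .$$
If some $w_k=0$, take $\lambda_k=1$, $\xi=0$, and let $r=t=a_1=\dots=a_N\to0$. This gives $U\le0<V_N(\theta)$. Otherwise, the infimum of the second bracket over $a$ is $\frac t2(R^2-\sum h_k^2/w_k)$. As $U$ is finite, $w$ must be admissible, and $U=\min_\lambda\Psi(w,\lambda)$. In both cases $U\le V_N(\theta)$.

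For the lower bound, take an admissible $w$ with $\sum h_k^2/w_k<R^2$. Such vectors give the same supremum in (13), because multiplying $w$ by a constant multiplies this sum by the same constant. For small $\nu>0$ put
$$w_{N+1}=h'_{N+1}=\nu^2,\qquad h'_k=h_k+\nu^2\quad(k\le N),$$
so that $\sum_{k\le N}(h'_k)^2/w_k\le R^2$ and (4) holds for $w,h'$.

Let $m\ge2N$, $A=(I_m\ \ 0)\in\mathbb R^{m\times(m+1)}$ and $b=0$. For orthonormal $u_1,\dots,u_N\in\mathbb R^m$, let $Q$ be the simplex with vertices
$$v_k=(-\sqrt{w_k}\,u_k,\,0)\quad(k\le N),\qquad v_{N+1}=(0,\pm\nu).$$
Define
$$g\Big(\sum_k\lambda_kv_k\Big)=\sum_{k=1}^{N+1}\Big(\tfrac12w_k\lambda_k^2-h'_k\lambda_k\Big).$$
This is $\frac12\|x\|^2$ plus a linear function, and $\|Ax\|\le M$ on $Q$. Computing $x(y)$ is problem (5) with $h'$ in place of $h$, $\sum\lambda_k=1$, $t_k=\sqrt{w_k}\langle u_k,y\rangle$ for $k\le N$, and $t_{N+1}=0$. At $y_*=-\sum_{k\le N}h'_ku_k/\sqrt{w_k}$ the maximizer is $v_{N+1}$. Hence $\nabla F(y_*)=0$, $\|y_*\|\le R$ and $F_*=\nu^2/2$.

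Choose the $u_k$ during the run, as in Section 2. By the chain property, all $N$ answers have $\lambda_{N+1}=0$, so they do not depend on the sign in $v_{N+1}$. Choose this sign opposite to that of the last coordinate of $\hat x$, or arbitrarily if that coordinate is zero. Then either $\hat x\notin Q$, or $\hat x=\sum_{k\le N}\lambda_kv_k$ with $\lambda\in S_N$. In the second case $\mathcal E_\theta\ge\Psi(w,\lambda)-\theta\nu^2$. Letting $\nu\to0$ proves the lower bound $V_N(\theta)$.

In particular $U=V_N(\theta)>0$, so the multiplier found above attains the supremum in (13). We arrive at the following result.

**Theorem 2.** *Let $N\ge1$, $\theta\ge0$ and $0<M\le\infty$. For every $\delta>0$, scheme (2) with suitable weights and output (14) guarantees $\mathcal E_\theta\le V_N(\theta)+\delta$ on all problems (11) under the above assumptions. No deterministic dual method with $N$ calls guarantees an error bound smaller than $V_N(\theta)$, even for $p=2$, $m\ge2N$ constraints, $b=0$ and $A=\sqrt L\,(I_m\ \ 0)$.*

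**Remark 4.** For $\theta=0$, formula (13) reads $V_N(0)=\max_w(\sum1/w_k)^{-1/2}$. Thus $V_N(0)\le M/\sqrt N$, with equality exactly when
$$N(N+1)(2N+1)\le6L^2R^2/M^2 .$$
Up to this threshold, smoothness of the dual does not improve the guaranteed residual at all.

**Remark 5.** For $\theta>0$ the lower bound does not depend on $Q$ being unknown. Replace $Q$ by the known set $\{x:\|Ax\|\le M\}$, and extend $g$ as the same quadratic plus $K\operatorname{dist}(x,Q)$. For large $K$ the penalty is exact at the finitely many queries and at $y_*$, so the run is unchanged. An output outside the simplex then has an arbitrarily large gap. What matters is that $g$ is accessed only through the oracle. We claim no lower bound for methods that know $g$ completely and pay only for products with $A$ and $A^T$.

We now give explicit weights that do not involve $R$ or $M$. Let $N\ge2$ and $\omega=\pi/N$, and consider the cycloid
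$$C(t)=\frac{1-\cos\omega t}{\omega^2},\qquad B(t)=\frac{\omega t-\sin\omega t}{\omega^2},\qquad0\le t\le N.$$
Write $B=B(N)=N^2/\pi$ and set
$$\boxed{\alpha_k=C(k)-C(k-1),\quad\beta_k=B(k)-B(k-1),\quad\mu_k=0,\quad\lambda_k=\beta_k/B.}\tag{16}$$
We have $C'(t)^2+B'(t)^2=2C(t)$, and $C$ increases. Therefore
$$c_k:=\sqrt{\alpha_k^2+\beta_k^2}\le\int_{k-1}^k\sqrt{2C(t)}\,dt\le\sqrt{2C_k},$$
so $d_k\le0$. With $\sigma_k=-\ell_k(y_*)\ge0$, inequality (3) gives
$$C_j\Delta_j+\sum_{k\le j}\alpha_k\sigma_k+\tfrac12\|z^j-y_*\|^2+\tfrac12\|s^j\|^2\le\tfrac12R^2\qquad(j\le N).\tag{17}$$
As $s^N=-B\hat e$, it follows that $\|\hat e\|\le R/B$.

To bound the gap, substitute $\ell_k(0)=-\sigma_k-\langle e^k,y_*\rangle$ into (15):
$$B\,\Gamma\le B\Delta_N+\sum_k\beta_k\sigma_k+\frac{\|s^N\|^2}{2B}-\langle s^N,y_*\rangle .$$
Let $K=\lceil N/2\rceil\le2N/3$. On $[0,K]$ we have $B'/C'=\tan(\omega t/2)<2$, so $\beta_k\le2\alpha_k$ for $k\le K$. Also $\frac12\le B\le2C_N$. Hence (17) gives
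$$B\,\Gamma\le2R^2+\sum_{k>K}\beta_k\sigma_k .$$

Put $q^k=\bar y^k-y_*$. A gradient step does not increase the distance to $y_*$, so step 1 and (17) give $C_k\|q^k\|\le C_{k-1}\|q^{k-1}\|+c_kR$. Since
$$\sum_{i\le k}c_i\le\frac4{\omega^2}\Big(1-\cos\frac{\omega k}2\Big)\le2C_k,$$
we obtain $\|q^k\|\le2R$. For $k>K$ we have $C_k\ge\omega^{-2}$, $\beta_k\ge\omega^{-1}$ and $\beta_k\|e^k\|=\|s^{k-1}-s^k\|\le2R$. Therefore
$$\|q^k-q^{k-1}\|\le3Rc_k/C_k+\|e^k\|\le(3\sqrt2+2)R\,\omega .$$
There are at most $N/2$ such increments, so their sum is less than $10R$. Finally, $\sigma_k=\langle e^k,q^k\rangle-\Delta_k$, and summation by parts gives
$$\sum_{k>K}\beta_k\sigma_k\le\langle s^K,q^K\rangle-\langle s^N,q^N\rangle+\sum_{k>K}\langle s^{k-1},q^k-q^{k-1}\rangle\le14R^2 .$$
In the original units, the weights (16) thus guarantee
$$\|A\hat x-b\|\le\frac{\pi LR}{N^2},\qquad\Gamma\le\frac{16\pi LR^2}{N^2}.\tag{18}$$

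If a nonpositive gap is required, take $\alpha_k=0$, $\beta_k=\mu_k=k+1$ and $\lambda_k=\mu_k/C_N$. This is an OGM-type choice (compare [10, 14]), which doubles the long steps of [1]. Here $C_k=k(k+3)/2$, $d_k\le0$ and $z^k=0$. So (3) and (15) give $\Gamma\le-\frac12(C_N-1)\|\hat e\|^2$. Together with (12) and $C_N-1\ge N^2/2$, this yields
$$\|A\hat x-b\|\le\frac{4LR}{N^2},\qquad\Gamma\le0.\tag{19}$$

It remains to evaluate (13) as $N\to\infty$. Normalize $L=R=1$ and assume $M\ge1$. The constraint $w_k\le M^2$ is then redundant, because $w_k\le h_k^2/w_k\le1$. For $\kappa>0$ put
$$\gamma(\kappa)=\inf_{0<\varphi<\pi/2}\varphi\,(\kappa^2\cot\varphi+\tan\varphi).\tag{20}$$
Let $\theta=1/\kappa$ and write $r_\lambda=(\sum w_k\lambda_k^2)^{1/2}$. Then $\kappa\Psi=\kappa r_\lambda+\frac12r_\lambda^2-\sum h_k\lambda_k$.

Fix $\varphi\in(0,\pi/2)$ and $c>\varphi(\kappa^2\cot\varphi+\tan\varphi)$, and let $\zeta=c/N^2$. For admissible $w$ put $\rho^2=\sum(h_k+\zeta)^2/w_k$. The function $\psi(h)=(h+\zeta)^2\cos^2\varphi+h^2\sin^2\varphi$ increases for $h\ge0$. By the Cauchy–Schwarz inequality,
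$$\rho^2\cos^2\varphi+\sin^2\varphi\ge\sum_k\frac{\psi(h_k)}{w_k}\ge\frac{N^2}{\sum_kw_k/\psi(h_k)}\ge\frac{N^2}{\int_0^\infty dh/\psi(h)}=\frac{c\sin\varphi\cos\varphi}{\varphi}.$$
So $\rho$ exceeds $\kappa$ by a margin independent of $N$ and $w$. Choose $\lambda_k=(h_k+\zeta)/(Zw_k)$, where $Z=\sum(h_k+\zeta)/w_k\ge N$. Then $r_\lambda=\rho/Z\le\rho/N$ and $\sum h_k\lambda_k=\rho r_\lambda-\zeta$. For large $N$, uniformly in $w$,
$$\kappa\Psi=\zeta+r_\lambda\big(\kappa+\tfrac12r_\lambda-\rho\big)\le\zeta .$$
Thus $\limsup N^2\kappa V_N(1/\kappa)\le\gamma(\kappa)$.

For the reverse inequality, fix $\varphi\in(0,\pi/2]$. Let $\varphi_k=k\varphi/(N+1)$, and for $a>0$ take
$$h_k=a(\cot\varphi_k-\cot\varphi),\qquad w_k=h_k-h_{k+1}=\frac{a\sin\varphi_1}{\sin\varphi_k\sin\varphi_{k+1}} .$$
Since $1\le\sin\varphi_{k+1}/\sin\varphi_k\le1+1/k$, the sums below are Riemann sums up to a relative error $O(\ln N/N)$.

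For $\varphi=\pi/2$ we get $\sum h_k^2/w_k\sim aN^2/\pi$ and $\sum1/w_k\sim N^2/(\pi a)$. Choosing $a$ so that the first sum equals $1$ gives $V_N(0)\ge(\pi-o(1))/N^2$. This matches (18).

For $\varphi<\pi/2$ write $s=\sin\varphi\cos\varphi$, and take $\zeta=c/N^2$ and $a=s\zeta$. Then
$$h_k=\frac{a\sin(\varphi-\varphi_k)}{\sin\varphi\sin\varphi_k},\qquad h_k+\zeta=\frac{a\cos(\varphi-\varphi_k)}{\cos\varphi\sin\varphi_k},$$
and therefore
$$\sum_k\frac{h_k^2}{w_k}\to\frac{c\,(\varphi-s)\cot\varphi}{2\varphi^2},\qquad\sum_k\frac{(h_k+\zeta)^2}{w_k}\to\frac{c\,(\varphi+s)\tan\varphi}{2\varphi^2}.\tag{21}$$
Suppose these limits are less than $1$ and $\kappa^2$, respectively. Then, for large $N$, the vector $w$ is admissible, and $\sum\lambda_k(h_k+\zeta)\le\kappa r_\lambda$ for all $\lambda\in S_N$. Hence $\kappa V_N(1/\kappa)\ge c/N^2$.

If $\kappa^2>3$, the function in (20) decreases near $0$ and tends to infinity at $\pi/2$. At its interior minimum,
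$$\kappa^2=\frac{\varphi+s}{\varphi-s}\tan^2\varphi,\qquad\gamma(\kappa)=\frac{2\varphi^2\tan\varphi}{\varphi-s}.$$
The limits (21) then equal $c/\gamma(\kappa)$ and $c\kappa^2/\gamma(\kappa)$, so every $c<\gamma(\kappa)$ is allowed. If $\kappa^2\le3$, let $\varphi\to0$. The limits tend to $c/3$ and $c$, so every $c<\kappa^2$ is allowed, while (20) gives $\gamma(\kappa)\le\kappa^2$. Combining these estimates with Theorem 2, (18) and (19), we obtain our last result.

**Theorem 3.** *Consider deterministic dual methods for problems (11) of arbitrary dimension, with $p=2$ and $LR\le M\le\infty$.*

*(a) The minimax residual after $N$ calls is $(\pi+o(1))LR/N^2$. For $N\ge2$ the weights (16) guarantee the residual $\pi LR/N^2$.*

*(b) For fixed $\kappa>0$, the minimax value of $F(\hat y)+g(\hat x)+\kappa R\|A\hat x-b\|$ is $(\gamma(\kappa)+o(1))LR^2/N^2$, with $\gamma$ given by (20).*

*(c) Let $N(\varepsilon,\tilde\varepsilon)$ be the least number of calls that guarantees $\hat x\in Q$, $F(\hat y)+g(\hat x)\le\varepsilon$ and $\|A\hat x-b\|\le\tilde\varepsilon$. As $LR/\tilde\varepsilon\to\infty$, uniformly in $\varepsilon\ge0$,*
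$$(1-o(1))\sqrt{\frac{\pi LR}{\tilde\varepsilon}}\le N(\varepsilon,\tilde\varepsilon)\le\left\lceil\sqrt{\frac{4LR}{\tilde\varepsilon}}\right\rceil .$$
*If $\varepsilon\ge16R\tilde\varepsilon$, then $N(\varepsilon,\tilde\varepsilon)=(1+o(1))\sqrt{\pi LR/\tilde\varepsilon}$.*

*All the upper bounds hold for every $p\in[1,2]$ and every $M$.*

**Remark 6.** The inequality of [1] has $\kappa=3$, and $\gamma(3)=7.19\ldots$, attained at $\varphi\approx1.125$. The OGM-type weights behind (19) give the constant $\kappa^2$. This is asymptotically the best possible exactly when $\kappa\le\sqrt3$. For large $\kappa$ the optimal constant grows only linearly: $\gamma(\kappa)\sim\pi\kappa$.

**Remark 7.** The cycloid has a mechanical explanation. For $\mu=0$, regard $(\beta_k,\alpha_k)$ as a displacement per unit time, with $C_k$ the depth. The condition $d_k\le0$ limits the speed to $\sqrt{2C_k}$, which is that of a body falling from rest under unit gravity. The bound on the dual objective improves with the depth reached, so OGM falls vertically. The bound on the residual improves with the horizontal distance, and this is maximized by half an arch of the brachistochrone.

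**Remark 8.** The lower bound in Theorem 3(c) uses only the residual. It therefore applies also to the second recovery rule of [1], which outputs $x(y^N)$ without averaging. It remains open whether the constant $\pi$ can be attained together with a nonpositive gap. The two bounds in (c) differ asymptotically by the factor $2/\sqrt\pi<1.13$.
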